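\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Kc}{K_{\mathrm{cbf}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf High Order Robust Adaptive Control Barrier Functions with Rate-Optimal Conservatism under H\"older Uncertainty and Measurement Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an adaptive safety filter must intervene, beyond a filter that knows the model, to enforce a high relative degree constraint from delayed, noise-free state measurements. The uncertainty is a function of $d$ variables with H\"older smoothness $s\geq1$ and a known norm bound. It enters through bounded Lipschitz regressors, may be unmatched, and may affect the actuation. Given a compact convex input set and a backup controller that meets the barrier condition with a margin, we construct a sampled-data filter that is always feasible and renders the high order safe set of the true system forward invariant. For bounded Lipschitz nominal inputs and suitably shrinking sampling intervals, its excess intervention up to time $T$ is $O(T^{1-s/d})$ if $s<d$, $O(\log T)$ if $s=d$, and bounded if $s>d$. No excitation is required. For every positive delay and every relative degree, we exhibit systems in this class on which no safe causal controller achieves a better order.
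\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) \cite{Ames} and high order CBFs (HOCBFs) \cite{Xiao,Tan} reduce safety to an affine inequality on the input. When the model is uncertain, so are the coefficients of this inequality, and a safe controller must tighten it by a buffer. The buffer causes interventions that would be unnecessary if the model were known. Adaptive CBFs \cite{TaylorAmes} and their data-driven variants aim to lower this cost by learning, which raises the question of how low it can be made.

Cohen and Belta \cite{CohenBelta} introduced High Order Robust Adaptive CBFs (HO-RaCBFs). Their main result \cite[Thm.~2]{CohenBelta} guarantees safety when the uncertainty is linear in finitely many constant parameters, these appear no earlier than the input in the derivatives of the constraint, and the actuation is known. Their parameter error bound decreases only under a finite excitation condition. They leave open the relaxation of the matching condition and the treatment of nonparametric and actuation uncertainty. Within the parametric setting, later work has addressed unmatched parameters \cite{Lopez,Lyu}, uncertain actuation \cite{Duality}, and input limits \cite{Das}, and has established vanishing conservatism under persistent excitation \cite{Gutierrez}.

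For nonparametric uncertainty, probabilistic safety guarantees have been derived from Gaussian processes \cite{Castaneda} and, for HO-RaCBFs, from conformal prediction \cite{Pan}. Closest to our setting are the deterministic filters of \cite{TaylorData,Inclusion}, which use data and Lipschitz bounds on unknown drift and input vector fields. To our knowledge, none of these works bounds the intervention accumulated along an arbitrary closed-loop trajectory or identifies the best possible bound.

In this paper we treat unmatched, nonparametric, and actuation uncertainty together, and also allow input limits, sampling, and measurement delay. We assume exact state measurements, known H\"older and regressor bounds, and a strictly feasible backup controller. Under these hypotheses we prove safety and feasibility (Theorem~\ref{thm:safe}). With shrinking sampling intervals, we bound the excess intervention by a constant times $\sum_{k\leq T}k^{-s/d}$, without excitation (Theorem~\ref{thm:rate}). For any positive delay we prove a worst-case lower bound of the same order (Theorem~\ref{thm:lower}). For constant parameters, the total excess is finite even if the parameters are never identified.

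The design uses several known ideas: nonlinear set-membership estimation \cite{Milanese}, predictors and sampling margins for CBFs \cite{Molnar,Breeden}, and the device from safe linear bandits of moving an optimistic action toward a known safe one \cite{Pacchiano,Hutchinson}. The rate rests on a counting bound in the spirit of the eluder dimension \cite{Russo}. Related estimates without logarithmic factors are known in reproducing kernel Hilbert spaces \cite{Wenzel,Critical}. Our main technical step, Lemma~\ref{lem:count}, gives one for vector-valued H\"older classes with inexact, directional observations. Its use of convex sets of Taylor jets is inspired by \cite{Fefferman}.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of inputs, and $|\cdot|$ for the maximum norm of other vectors and the induced matrix norm. For a multi-index, $|\mu|$ is its order. Consider
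\begin{equation}\label{eq:dyn}
\dot x=F(x,u)\coloneqq f(x)+g(x)u,
\end{equation}
where $x\in\R^n$, the maps $f,g$ are locally Lipschitz, and $u$ lies in a compact convex set $\U\subset\R^m$. Let $\mathcal X$ be a closed set that is forward invariant under all inputs with values in $\U$; the choice $\mathcal X=\R^n$ is always allowed.

The constraint is $h(x)\geq0$ for a known function $h$. For a known $r\geq1$, we suppose that $h_i\coloneqq L_f^ih$ is continuously differentiable for $0\leq i<r$ and that $L_gh_i\equiv0$ for $i<r-1$. Set $h_r(x,u)\coloneqq L_fh_{r-1}(x)+L_gh_{r-1}(x)u$. Given strictly increasing $\alpha_i\in C^r(\R)$ with $\alpha_i(0)=0$, the HOCBF construction is
\[
\psi_0\coloneqq h,\qquad \psi_i\coloneqq\dot\psi_{i-1}+\alpha_i(\psi_{i-1}),\quad 1\leq i\leq r.
\]
By the chain rule and induction,
\begin{equation}\label{eq:A}
\psi_r(x,u)=h_r(x,u)+A\big(h_0(x),\dots,h_{r-1}(x)\big),
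\end{equation}
where $A\in C^1(\R^r)$ depends only on the $\alpha_i$. Define
\begin{align*}
\Sa&\coloneqq\{x\in\mathcal X\mid\psi_i(x)\geq0,\ 0\leq i<r\},\\
\Kc(x)&\coloneqq\{u\in\U\mid\psi_r(x,u)\geq0\}.
\end{align*}
Both sets refer to the true system, and neither need be known. We use the following form of the invariance theorem of \cite{Xiao,Tan}.

\begin{lemma}\label{lem:inv}
If a solution of \eqref{eq:dyn} with constant input $u$ starts in $\Sa$ and satisfies $u\in\Kc(x(t))$ on an interval, then it stays in $\Sa$ on that interval.
\end{lemma}
\begin{proof}
If $\psi_i\geq0$ along the solution, then $\dot\psi_{i-1}>0$ wherever $\psi_{i-1}<0$, so $\psi_{i-1}$ cannot become negative. Apply this for $i=r,\dots,1$.
\end{proof}

Measurements arrive with a known delay $\tau\geq0$. At time $t$ the controller knows $x$ on $[0,t^-]$, where $t^-\coloneqq\max\{t-\tau,0\}$. It also receives a nominal input $u_d(t)$, which may be generated by feedback. Throughout, the signal $u_d$ is bounded and $L_d$-Lipschitz in $t$.

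\begin{definition}\label{def:excess}
Let $u^\star(t)$ be the projection of $u_d(t)$ onto $\Kc(x(t))$. The \emph{excess intervention} and its integral are
\begin{align*}
e(t)&\coloneqq\max\{\|u(t)-u_d(t)\|-\|u^\star(t)-u_d(t)\|,\,0\},\\
R(T)&\coloneqq\textstyle\int_0^Te(t)\,dt.
\end{align*}
\end{definition}
Thus the benchmark is the HOCBF quadratic program (QP) with the true model and no delay, evaluated along the actual trajectory.

Finally, for $s\geq1$ let $\ell\coloneqq\lceil s\rceil-1$. The H\"older norm $\|\vartheta\|_s$ of $\vartheta\in C^\ell(\R^d;\R^p)$ is the least $M$ such that $|\partial^\mu\vartheta|\leq M$ for $|\mu|\leq\ell$ and
\[
|\partial^\mu\vartheta(z)-\partial^\mu\vartheta(z')|\leq M|z-z'|^{s-\ell}\quad\text{for }|\mu|=\ell.
\]

\section{Nonparametric High Order Robust Adaptive Control Barrier Functions}
This section constructs the filter and proves that it is safe. We replace the constant parameter vector of \cite{CohenBelta} by an unknown function, and model the barrier condition $\psi_r$ alongside the dynamics.

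\begin{assumption}\label{as:model}
There is an open set $\D\supset\Sa$ such that, on $\D\times\U$,
\begin{equation}\label{eq:model}
\begin{bmatrix}F(x,u)\\ \psi_r(x,u)\end{bmatrix}
=Z_\theta(x,u)\coloneqq Z_0(x,u)+\Phi(x,u)\theta(\pi(x)).
\end{equation}
Here $Z_0$ and $\Phi$ are known bounded Lipschitz maps on $\R^n\times\U$, affine in $u$ and scaled so that $|\Phi|\leq1$. The map $\pi:\R^n\to[0,1]^d$, $d\geq1$, is known and Lipschitz. The unknown function $\theta:\R^d\to\R^p$ satisfies $\|\theta\|_s\leq M$ for known $s\geq1$ and $M>0$. A bound on $|h_0|,\dots,|h_{r-1}|$ over $\Sa$ is also known.
\end{assumption}

\begin{remark}\label{rem:cases}
Suppose $\Sa$ lies in the interior of a known cube and the known data are smooth. After truncation and scaling, Assumption~\ref{as:model} covers the following cases.
\begin{enumerate}
\item In the setting of \cite{CohenBelta}, with uncertain drift $Y(x)\theta$, the function $\theta$ is constant, $\pi\equiv0$, and $\Phi$ stacks $Y$ and $L_Y\psi_{r-1}$.
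\item If constant parameters enter $f$ and $g$ affinely, matched or not, and the $\alpha_i$ are linear, then $\psi_r$ is a polynomial in the parameters. Its monomials, together with the parameters, serve as $\theta$, again with $\pi\equiv0$.
\item If $f$ and $g$ are unknown apart from $r$ and a bound on their norms $\|\cdot\|_{s+r-1}$, take $d=n$. Let $\theta$ list the entries of $f$, $g$, $L_f\psi_{r-1}+\alpha_r(\psi_{r-1})$, and $L_g\psi_{r-1}$.
\end{enumerate}
\end{remark}

Write $Z_\vartheta=(F_\vartheta,\Psi_\vartheta)$ for the right-hand side of \eqref{eq:model} with $\vartheta$ in place of $\theta$. Since $s\geq1$, there is a known $L\geq1$ such that every $Z_\vartheta$ with $\|\vartheta\|_s\leq M$ is bounded by $L$ and is $L$-Lipschitz in $x$.

\begin{assumption}\label{as:backup}
There are known constants $\sigma,\bar\delta>0$ and a known map $k_b:\R^n\to\U$ such that $\psi_r(x',k_b(x))\geq\sigma$ whenever $x\in\Sa$, $x'\in\D$, and $|x'-x|\leq L(\tau+\bar\delta)$.
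\end{assumption}

\begin{remark}
The definition of a HO-RaCBF in \cite{CohenBelta} requires robust feasibility before any data are collected. Assumption~\ref{as:backup} is a strict version of this requirement. For example, it holds if $\psi_r(x,k_b(x))\geq2\sigma$ on $\Sa$ and $L^2(\tau+\bar\delta)\leq\sigma$. The map $k_b$ may be discontinuous and very conservative. The margin $\sigma$ and the boundedness in Assumption~\ref{as:model} are not needed in \cite{CohenBelta}.
\end{remark}

Fix $\Delta>0$ with $\Delta\geq\tau$. For $k\geq1$, divide the \emph{period} $I_k\coloneqq[(k-1)\Delta,k\Delta)$ into intervals of equal length $\delta_k\leq\bar\delta$, on each of which the input is constant. Their left endpoints are the \emph{sampling instants}. The next lemma produces data from state samples alone.

\begin{lemma}\label{lem:data}
Under Assumption~\ref{as:model} there is a known $c_0>0$ with the following property. If $u$ is constant and $x$ stays in $\Sa$ on $[t,t+\delta]$, then the samples $x(t+i\delta/r)$, $0\leq i\leq r$, determine a vector $y$ with $|y-Z_\theta(x(t),u)|\leq c_0\delta$.
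\end{lemma}
\begin{proof}
For the first $n$ entries take $(x(t+\delta)-x(t))/\delta$, whose error is at most $L^2\delta$.

By \eqref{eq:A}, there is a known bound $B$ on $|h_0|,\dots,|h_r|$ over $\Sa\times\U$. Let $L_A$ be a Lipschitz constant of $A$ on $[-B,B]^r$. The signal $h(x(\cdot))$ is $C^r$ on the interval, with $i$th derivative $h_i$. Its $i$th forward difference quotient $\hat h_i$ with step $\delta/r$ therefore equals the value of $h_i$ at some time $t_i\in[t,t+\delta]$. In particular, $|\hat h_i|\leq B$ and $|\hat h_i-h_i(x(t_r))|\leq B\delta$ for $i<r$.

For the last entry take $\hat h_r+A(\hat h_0,\dots,\hat h_{r-1})$. It is within $L_AB\delta$ of $\psi_r(x(t_r),u)$, which is within $L^2\delta$ of $\psi_r(x(t),u)$. Hence $c_0=L^2+L_AB$ suffices.
\end{proof}

Put $\eta_k\coloneqq c_0\delta_k$. The history stack used in period $k$ is indexed by a set $\mathcal H_k\subseteq\{1,\dots,k-2\}$. Its $j$th record $(x_j,u_j,y_j)$ consists of the state and input at one sampling instant of $I_j$ and the corresponding vector from Lemma~\ref{lem:data}. The estimate $\hat\theta_k$ is any function with
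\begin{equation}\label{eq:est}
\|\hat\theta_k\|_s\leq M,\qquad|Z_{\hat\theta_k}(x_j,u_j)-y_j|\leq\eta_j\quad(j\in\mathcal H_k).
\end{equation}
Let $\mathcal E_k$ be the set of all $\vartheta$ with
\[
\|\vartheta\|_s\leq2M,\qquad|\Phi(x_j,u_j)\vartheta(\pi(x_j))|\leq2\eta_j\quad(j\in\mathcal H_k),
\]
and define the \emph{width}
\[
w_k(x,u)\coloneqq\sup_{\vartheta\in\mathcal E_k}|\Phi(x,u)\vartheta(\pi(x))|.
\]
It is $2L$-Lipschitz in $x$, since $\Phi\,(\vartheta\circ\pi)=Z_{\vartheta/2}-Z_{-\vartheta/2}$. If all records obey Lemma~\ref{lem:data}, then $\theta$ satisfies \eqref{eq:est} and $\theta-\hat\theta_k\in\mathcal E_k$, so that
\begin{equation}\label{eq:width}
|Z_\theta-Z_{\hat\theta_k}|\leq w_k\quad\text{on }\R^n\times\U.
\end{equation}

Let $W_k$ be the largest value of $w_k(x(t),u(t))$ over the sampling instants of $I_k$. A maximizing instant is \emph{recorded} if
\begin{equation}\label{eq:record}
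W_k>4\Lambda\eta_k,\qquad\Lambda\coloneqq8^P,\quad P\coloneqq p\tbinom{d+\ell}{\ell}.
\end{equation}
In that case $k$ belongs to $\mathcal H_{k+2}$ and to all later stacks. The rule is causal because the required measurements arrive by time $k\Delta+\tau\leq(k+1)\Delta$. Since the stacks increase, $w_{k+1}\leq w_k$.

At a sampling instant $t\in I_k$, the controller uses its past inputs to solve
\begin{equation}\label{eq:pred}
\dot{\hat x}=F_{\hat\theta_k}(\hat x,u),\qquad\dot\rho=L\rho+w_k(\hat x,u)
\end{equation}
on $[t^-,t]$, starting from $\hat x(t^-)=x(t^-)$ and $\rho(t^-)=0$. It then forms the backup input $u_b\coloneqq k_b(x(t^-))$ and the buffer
\begin{equation}\label{eq:buffer}
\beta(v)\coloneqq w_k(\hat x(t),v)+L\rho(t)+L^2\delta_k.
\end{equation}
Let $\Q$ be the compact set of affine functions $q:\U\to\R$ with
\[
q(u_b)\geq\sigma,\qquad|q(v)-\Psi_{\hat\theta_k}(\hat x(t),v)|\leq\beta(v)\quad(v\in\U).
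\]
These are the barrier conditions that have not been ruled out.

\begin{definition}\label{def:filter}
The \emph{nonparametric HO-RaCBF filter} selects
\begin{equation}\label{eq:opt}
u_o\in\argmin_{v\in\U}\big\{\|v-u_d(t)\|\ \big|\ \max_{q\in\Q}q(v)\geq0\big\}
\end{equation}
and applies $u=u_b+\gamma(u_o-u_b)$ on $[t,t+\delta_k)$. Here $\gamma$ is the largest number in $[0,1]$ for which $\min_{q\in\Q}q(u)\geq0$.
\end{definition}

The essential property of this rule is that its cost is controlled by the buffer at the input actually applied, which is where data are collected.

\begin{lemma}\label{lem:filter}
If $\Q\neq\emptyset$, then $u$ is well defined and belongs to $\U$. Moreover, every $q\in\Q$ satisfies $q(u)\geq0$ and
\[
\|u-u_d(t)\|\leq\min_{v\in\U,\ q(v)\geq0}\|v-u_d(t)\|+\frac{2\diam\U}{\sigma}\beta(u).
\]
\end{lemma}
\begin{proof}
The maximum and minimum over $\Q$ are continuous on $\U$ and positive at $u_b$. Hence $u_o$ and $\gamma$ exist, and $u\in\U$ by convexity. By \eqref{eq:opt}, $\|u_o-u_d(t)\|$ is at most the minimum in the statement. Also $\|u-u_o\|\leq(1-\gamma)\diam\U$, so it remains to treat $\gamma<1$.

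In that case $q_1(u)=0$ for some $q_1\in\Q$. Choose $q_o\in\Q$ with $q_o(u_o)\geq0$. Then
\[
(1-\gamma)\sigma\leq q_o(u)=q_o(u)-q_1(u)\leq2\beta(u).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{as:model}--\ref{as:backup} hold and let $x(0)\in\Sa$. Then the filter of Def.~\ref{def:filter} is feasible at every sampling instant, the solution of \eqref{eq:dyn} exists on $[0,\infty)$, and
\[
x(t)\in\Sa,\qquad u(t)\in\Kc(x(t))\qquad\text{for all }t\geq0.
\]
\end{theorem}
\begin{proof}
We use induction over the sampling instants, of which each period has finitely many. Let $t\in I_k$ be one, and suppose $x([0,t])\subset\Sa$. All records obey Lemma~\ref{lem:data}, so $\hat\theta_k$ exists and \eqref{eq:width} holds. On $[t^-,t]$ we have
\[
|F_\theta(x,u)-F_{\hat\theta_k}(\hat x,u)|\leq L|x-\hat x|+w_k(\hat x,u),
\]
and Gr\"onwall's inequality gives
\begin{equation}\label{eq:tube}
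|x-\hat x|\leq\rho\quad\text{on }[t^-,t].
\end{equation}
We claim that
\begin{equation}\label{eq:member}
x'\in\D,\ |x'-x(t)|\leq L\delta_k\ \Longrightarrow\ \psi_r(x',\cdot)\in\Q.
\end{equation}
Indeed, $|x'-x(t^-)|\leq L(\tau+\bar\delta)$, so $\psi_r(x',u_b)\geq\sigma$. Further, $|x'-\hat x(t)|\leq\rho(t)+L\delta_k$, so \eqref{eq:width} gives $|\psi_r(x',v)-\Psi_{\hat\theta_k}(\hat x(t),v)|\leq\beta(v)$ for all $v\in\U$. This proves \eqref{eq:member}. Taking $x'=x(t)$ shows that $\Q\neq\emptyset$, so $u$ is defined.

The set $\Sa$ is closed and $|F|\leq L$ on $\D\times\U$. There is thus a largest $t_1\in[t,t+\delta_k]$ such that the solution exists and stays in $\Sa$ on $[t,t_1]$. Suppose $t_1<t+\delta_k$. Then the solution stays in the open set $\D$ until some $t_2\in(t_1,t+\delta_k]$. By \eqref{eq:member} and Lemma~\ref{lem:filter}, $u\in\Kc(x(\cdot))$ on $[t,t_2]$. Lemma~\ref{lem:inv} now contradicts the maximality of $t_1$.

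Hence $t_1=t+\delta_k$. By \eqref{eq:member} and Lemma~\ref{lem:filter} again, $u\in\Kc(x(\cdot))$ on the whole interval.
\end{proof}

Theorem~\ref{thm:safe} gives the conclusion of \cite[Thm.~2]{CohenBelta} for the model \eqref{eq:model}, with no shrinking of $\Sa$ and no Lipschitz hypothesis on the resulting feedback.

\begin{remark}
For $m=1$, the feasible set of \eqref{eq:opt} and the set $\{v\in\U\mid\min_{\Q}q(v)\geq0\}$ are nested intervals containing $u_b$. The filter is then the usual QP projection onto the latter. For $m>1$, problem \eqref{eq:opt} can be nonconvex, and Sec.~\ref{sec:two} shows why a robust QP is not enough. We make no claim about computational cost.
\end{remark}

\section{Optimal Conservatism without Excitation}
In this section we bound the excess intervention and show that the bound has the best possible order. Without excitation, $\hat\theta_k$ need not approach $\theta$. Instead we count how often a trajectory can meet a large width.

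A direct approach would approximate $\theta$ by polynomials on cubes of side $\varepsilon^{1/s}$ and learn each polynomial separately, which costs a factor $\log(1/\varepsilon)$. We avoid this loss by assigning each observation its own spatial scale.

\begin{lemma}\label{lem:count}
Let $d_*>0$, and suppose $\mathcal Z\subset\R^d$ can be covered by at most $N_0a^{-d_*}$ cubes of side $a$ for each $a\in(0,1]$. For $1\leq k\leq N$ let $\lambda_k(\vartheta)\coloneqq v_k\vartheta(z_k)$, where $z_k\in\mathcal Z$ and $v_k$ is a row whose entries have absolute sum at most one. Let $\varepsilon>0$, and suppose that for each $k$ there is a function $\vartheta_k$ with
\[
\|\vartheta_k\|_s\leq1,\quad|\lambda_k(\vartheta_k)|\geq\varepsilon,\quad|\lambda_j(\vartheta_k)|\leq\varepsilon/\Lambda\ \ (j<k).
\]
Then $N\leq C_0N_0\varepsilon^{-d_*/s}$, where $C_0$ depends only on $p,d,s,d_*$.
\end{lemma}
\begin{proof}
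Set $\eta\coloneqq\varepsilon/\Lambda=8^{-P}\varepsilon$. The sets
\[
V_k\coloneqq\{\vartheta\mid\|\vartheta\|_s\leq1,\ |\lambda_j(\vartheta)|\leq\eta\text{ for all }j<k\}
\]
are convex, symmetric, and decreasing in $k$. Define the scaled jet
\[
J_{z,a}\vartheta\coloneqq\big(a^{|\mu|-s}\partial^\mu\vartheta(z)\big)_{|\mu|\leq\ell}\in\R^P.
\]
Its norm is nonincreasing in $a$, and $|J_{z,a/2}\vartheta|\leq2^s|J_{z,a}\vartheta|$.

\emph{Step 1: assigning a scale.} Fix $k$. For $0\leq i\leq P$, let $a_i$ be the smallest $a\in\{1,\frac12,\frac14,\dots\}$ for which some $\phi$ satisfies
\begin{equation}\label{eq:scale}
\phi\in8^{-i}V_k,\qquad\lambda_k(\phi)=\eta,\qquad|J_{z_k,a}\phi|\leq1.
\end{equation}
The value $a=1$ is admissible, with $\phi=\eta\vartheta_k/\lambda_k(\vartheta_k)$. Any admissible $a$ satisfies $\eta\leq|\phi(z_k)|\leq a^s$. Thus $a_i$ exists, and
\[
\eta^{1/s}\leq a_0\leq a_1\leq\dots\leq a_P\leq1.
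\]

Let $\phi_i$ satisfy \eqref{eq:scale} with $a=a_i$. The $P+1$ jets of these functions at $z_k$ are linearly dependent. Hence there is $b\neq0$ with $\sum_{l=0}^Pb_lJ_{z_k,a}\phi_l=0$ for every $a$. In particular $\sum_lb_l\phi_l(z_k)=0$, and multiplying by $v_k$ gives $\sum_lb_l=0$.

The tail sums $T_i\coloneqq\sum_{l>i}b_l$ therefore vanish for $i=-1$ and $i=P$, but not for all $i$. Rescale $b$ so that $\max_l|T_l|=T_i=1$ for some $i\in\{0,\dots,P-1\}$. Then $|b_l|=|T_{l-1}-T_l|\leq2$ for every $l$. Give $k$ the \emph{label} $(i,a)$ with $a\coloneqq a_i$, and put $\zeta_k\coloneqq\sum_{l>i}b_l\phi_l$. Then
\begin{equation}\label{eq:zeta}
\zeta_k\in\tfrac27\,8^{-i}V_k,\qquad\lambda_k(\zeta_k)=\eta,\qquad|J_{z_k,a}\zeta_k|\leq2P.
\end{equation}
The first property follows from $2\sum_{l>i}8^{-l}\leq\frac27 8^{-i}$ and the second from $T_i=1$. For the third, use $J_{z_k,a}\zeta_k=-\sum_{l\leq i}b_lJ_{z_k,a}\phi_l$ and $a_l\leq a$ for $l\leq i$.

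\emph{Step 2: separating equal labels.} Let $j<k$ have the same label $(i,a)$. By \eqref{eq:zeta}, $|\lambda_j(\zeta_k)|\leq\frac27\eta$, and so
\[
\lambda_j(\zeta_j-\zeta_k)\geq\tfrac57\eta,\qquad\zeta_j-\zeta_k\in\tfrac47\,8^{-i}V_j.
\]
For some $c\in(0,\frac75]$, the function $\phi=c(\zeta_j-\zeta_k)$ thus lies in $8^{-i}V_j$ and has $\lambda_j(\phi)=\eta$. Minimality of $a$ in \eqref{eq:scale}, for the index $j$, forces $|J_{z_j,a/2}\phi|>1$. Consequently
\begin{equation}\label{eq:sep}
|J_{z_j,a}\zeta_j-J_{z_j,a}\zeta_k|>2^{-s-1}.
\end{equation}

Now suppose also that $|z_j-z_k|\leq\kappa a$ with $\kappa\in(0,1]$. Expand $\partial^\mu\zeta_k$ about $z_k$ to order $\ell-|\mu|$, evaluate at $z_j$, and multiply by $a^{|\mu|-s}$. By \eqref{eq:zeta}, the nonconstant terms total at most $2P\mathrm e^d\kappa$. Since $\|\zeta_k\|_s\leq1$, the remainder is at most $\mathrm e^d\kappa^{s-|\mu|}$. As $0<s-\ell\leq1$, we obtain
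\[
|J_{z_j,a}\zeta_k-J_{z_k,a}\zeta_k|\leq3P\mathrm e^d\kappa^{s-\ell}.
\]
Fix $\kappa$, depending only on $p,d,s$, so that the right-hand side is at most $2^{-s-2}$. Then \eqref{eq:sep} gives
\[
|J_{z_j,a}\zeta_j-J_{z_k,a}\zeta_k|>2^{-s-2}.
\]

\emph{Step 3: counting.} Consider the indices with label $(i,a)$ whose points lie in one cube of side $\kappa a$. Their vectors $J_{z_k,a}\zeta_k$ lie in $[-2P,2P]^P$ and are more than $2^{-s-2}$ apart. There are at most $C_1\coloneqq(2^{s+4}P+1)^P$ of them. Summing over cubes, over $i$, and over dyadic $a\in[\eta^{1/s},1]$ yields
\[
N\leq PC_1N_0\sum_a(\kappa a)^{-d_*}\leq\frac{PC_1N_0\kappa^{-d_*}}{1-2^{-d_*}}\,\eta^{-d_*/s}.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:safe}, there is a constant $C$, depending only on $p,d,s,M,L,c_0,\sigma,\tau,L_d$ and $\diam\U$, for which the following hold.
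\begin{enumerate}
\item For every integer $K\geq1$,
\begin{equation}\label{eq:main}
R(K\Delta)\leq C\Delta\sum_{k=1}^K\big(k^{-s/d}+\delta_k\big).
\end{equation}
In particular, if $\delta_k=O(k^{-s/d})$, then
\[
R(T)=\begin{cases}O(T^{1-s/d}),&s<d,\\ O(\log T),&s=d,\\ O(1),&s>d.\end{cases}
\]
\item If $\delta_k\to0$, then $u(t)-u^\star(t)\to0$ as $t\to\infty$.
\item If $\delta_k\equiv\delta$, then the stack never holds more than $C\delta^{-d/s}$ records, and $e(t)\leq C\delta$ outside at most $C\delta^{-d/s}$ periods.
\end{enumerate}
If $\mathcal Z\coloneqq\pi(x([0,\infty)))$ satisfies the covering condition of Lemma~\ref{lem:count}, then the same statements hold with $d_*$ in place of $d$, with $C$ depending also on $d_*$ and $N_0$.
\end{theorem}
\begin{proof}
The covering condition always holds with $d_*=d$ and $N_0=2^d$, so we work with $d_*$. The constant $C$ may change from line to line.

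We first bound $e$ in terms of the widths. Set $W_0=\delta_0=0$ and
\[
\Omega_k\coloneqq W_k+W_{k-1}+2L^2(\delta_k+\delta_{k-1}).
\]
Let $t\in I_k$ be a sampling instant. Since $\tau\leq\Delta$, each $t'\in[t^-,t]$ lies in $I_j$ for some $j\in\{k-1,k\}$. At the last sampling instant not after $t'$, the input equals $u(t')$ and the state is within $L\delta_j$ of $x(t')$. Because $w_k\leq w_j$,
\[
w_k(x(t'),u(t'))\leq W_j+2L^2\delta_j\leq\Omega_k.
\]
By \eqref{eq:tube}, $w_k(\hat x,u)\leq\Omega_k+2L\rho$ on $[t^-,t]$, including at $t$ with the newly chosen input. Thus $\dot\rho\leq3L\rho+\Omega_k$, which gives $3L\rho(t)\leq(\mathrm e^{3L\tau}-1)\Omega_k$. Substituting into \eqref{eq:buffer},
\[
\beta(u(t))\leq\Omega_k+3L\rho(t)+L^2\delta_k\leq2\mathrm e^{3L\tau}\Omega_k.
\]
For $t'\in[t,t+\delta_k)$, apply Lemma~\ref{lem:filter} to $q=\psi_r(x(t'),\cdot)$, which lies in $\Q$ by \eqref{eq:member}. Since $\|u_d(t')-u_d(t)\|\leq L_d\delta_k$, we conclude that
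\begin{equation}\label{eq:point}
\sup_{I_k}e\leq\frac{4\mathrm e^{3L\tau}\diam\U}{\sigma}\,\Omega_k+2L_d\delta_k.
\end{equation}

Next we count large widths. Fix $\varepsilon>0$ and list the recorded periods $k$ of one parity with $\varepsilon<W_k\leq2\varepsilon$. For each of them put $z_k=\pi(x_k)$, and choose $\vartheta_k\in\mathcal E_k$ and a row $v_k$ of $\Phi(x_k,u_k)$ with $|v_k\vartheta_k(z_k)|>\varepsilon$. An earlier member $j$ of the list satisfies $j\leq k-2$, so $j\in\mathcal H_k$. By \eqref{eq:record},
\[
|v_j\vartheta_k(z_j)|\leq2\eta_j<W_j/(2\Lambda)\leq\varepsilon/\Lambda.
\]
Lemma~\ref{lem:count}, applied to $\vartheta_k/(2M)$ and $\varepsilon/(2M)$, bounds the length of every finite initial part of the list by $C\varepsilon^{-d_*/s}$. Summing over both parities and the levels $\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives
\begin{equation}\label{eq:count}
\#\{k\text{ recorded}\mid W_k>\varepsilon\}\leq C\varepsilon^{-d_*/s}.
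\end{equation}

By \eqref{eq:count}, the $j$th largest recorded width is at most $Cj^{-s/d_*}$. An unrecorded period has $W_k\leq4\Lambda c_0\delta_k$. Hence
\[
\sum_{k=1}^KW_k\leq C\sum_{k=1}^K\big(k^{-s/d_*}+\delta_k\big),
\]
and \eqref{eq:point} proves the first statement.

If $\delta_k\to0$, the same two bounds give $W_k\to0$, so $e(t)\to0$. Since $u\in\Kc(x)$ and $u^\star$ is the projection of $u_d$ onto this convex set,
\begin{align*}
\|u-u^\star\|^2&\leq\|u-u_d\|^2-\|u^\star-u_d\|^2\\
&\leq2\|u-u_d\|\,e.
\end{align*}
As $u$ and $u_d$ are bounded, the second statement follows.

Finally, let $\delta_k\equiv\delta$. Taking $\varepsilon=4\Lambda c_0\delta$ in \eqref{eq:count} bounds the total number of records. If neither $k$ nor $k-1$ is recorded, then \eqref{eq:point} gives $e\leq C\delta$ on $I_k$.
\end{proof}

\begin{corollary}\label{cor:param}
Let the conditions of Theorem~\ref{thm:safe} hold with $\pi\equiv0$, as in the first two cases of Remark~\ref{rem:cases}. If $\sum_k\delta_k<\infty$, then $\sup_TR(T)<\infty$ and $u(t)-u^\star(t)\to0$.
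\end{corollary}
\begin{proof}
The set $\mathcal Z$ is a point, so Theorem~\ref{thm:rate} applies with $d_*=s/2$ and $N_0=1$.
\end{proof}

By comparison, the error bound in the buffer of \cite{CohenBelta} keeps its initial value as long as the recorded Gram matrix is singular. This lasts forever if, for instance, two columns of $Y$ coincide.

We now show that the rates in Theorem~\ref{thm:rate} cannot be improved over the class of systems considered. A \emph{causal controller} is any deterministic rule that assigns $u(t)\in\U$ from $t$ and the restriction of $x$ to $[0,t^-]$, and that produces measurable inputs. It may have unlimited memory and gain, need not sample, and need not respect any barrier inequality.

\begin{theorem}\label{thm:lower}
Let $r,d\geq1$ be integers, $s\geq1$, and $\tau>0$. There is a family of systems of relative degree $r$, indexed by $\|\theta\|_s\leq1$, that satisfy Assumptions~\ref{as:model}--\ref{as:backup} with common known data, a common initial state in $\Sa$, and a common constant nominal input, for which the following holds with some $c>0$. If a causal controller keeps $h(x(t))\geq0$ for all $t$ on every system in the family, then on the system $\theta=0$, for all integers $K\geq1$,
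\[
R(K)\geq\int_0^Kh(x(t))\,dt\geq c\sum_{k=1}^Kk^{-s/d}.
\]
\end{theorem}
\begin{proof}
The system visits a sequence of sites and meets an unknown load at each. Put $a_k\coloneqq k^{-1/d}/2$, and choose $z_k\in[0,1]^d$ successively with $|z_k-z_j|\geq a_k$ for $j<k$. This is possible because $k-1$ cubes of side $2a_k$ have total volume less than one. Let $\Gamma:\R\to[0,1]^d$ be a Lipschitz curve equal to $z_k$ on $[k-1,k-\frac12]$, and let $\chi(\omega)\coloneqq\max\{\sin2\pi\omega,0\}$. For $x=(\xi,\omega)\in\R^{r+1}$ and scalar $\theta$, consider
\begin{align*}
\dot\xi_i&=-\xi_i+\xi_{i+1}\quad(i<r),\qquad\dot\omega=1,\\
\dot\xi_r&=-\xi_r+u+\chi(\omega)\theta(\Gamma(\omega)),
\end{align*}
with $h=\xi_1$, $\alpha_i(y)=y$, $\U=[-2,2]$, $x(0)=0$, and $u_d\equiv-2$.

Here $\psi_{i-1}=\xi_i$ for $i\leq r$, and $\psi_r=u+\chi(\omega)\theta(\Gamma(\omega))$. The set $\mathcal X=[-3,3]^r\times\R$ is invariant under all inputs. Assumption~\ref{as:model} holds with $\D=(-4,4)^r\times\R$ and $\pi(x)=\Gamma(\omega)$, after clipping $\xi$ in $Z_0$. Assumption~\ref{as:backup} holds with $k_b\equiv2$ and $\sigma=1$.

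Fix a smooth function $\varphi$ supported in $(-1,1)^d$ with $\|\varphi\|_s\leq1$ and $\varphi(0)>0$, and set
\[
\theta_k(z)\coloneqq-a_k^s\,\varphi\big((z-z_k)/a_k\big).
\]
Then $\|\theta_k\|_s\leq1$, and $\theta_k(z_j)=0$ for $j<k$. Since $\chi$ vanishes between visits, the load $\chi(t)\theta_k(\Gamma(t))$ is zero on $[0,k-1]$.

Let $\xi^0$ and $\xi^k$ be the closed-loop solutions for $\theta=0$ and $\theta=\theta_k$. By induction over intervals of length $\tau$, they agree on $[0,k-1]$, and their inputs agree on $[0,k-1+\tau]$. Let $G(t)\coloneqq t^{r-1}\mathrm e^{-t}/(r-1)!$ be the impulse response from $u$ to $\xi_1$, and let $*$ denote convolution on $[0,\infty)$. For $0\leq t\leq\min\{\tau,\frac12\}$, safety of $\xi^k$ gives
\begin{align*}
\xi_1^0(k-1+t)&\geq(\xi_1^0-\xi_1^k)(k-1+t)\\
&=\varphi(0)\,a_k^s\,(G*\chi)(t).
\end{align*}
The function $G*\chi$ is positive on $(0,\frac12]$ and does not depend on $k$. Integrate in $t$, sum over $k\leq K$, and use $\xi_1^0\geq0$ at all other times. This proves the second inequality.

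For $\theta=0$ we have $\Kc=[0,2]$, so $e=\max\{u,0\}$ and $\xi_1^0=G*u\leq G*e$. Since $G\geq0$ and $\int_0^\infty G=1$, it follows that $\int_0^K\xi_1^0\leq R(K)$.
\end{proof}

\begin{remark}
In this family the known-model filter holds $h\equiv0$. Under our filter $e=\psi_r$ and $h=G*e$, so $\int_0^Th\leq R(T)$. The rates of Theorem~\ref{thm:rate} are therefore also the optimal rates for the accumulated distance from the boundary in this family.
\end{remark}

\section{Case Studies}
\subsection{Unmatched Uncertainty with Unknown Actuation}
Consider
\[
\dot x_1=-x_1+x_2+a(x_1),\qquad\dot x_2=-x_2+b(x_1)u,
\]
with $h=x_1$, $\U=[-1,1]$, and $\alpha_i(y)=y$. The unknown functions satisfy $|a|,|a'|\leq\frac1{20}$ and $\frac12\leq b\leq1$, and bounds on $\|a'\|_s$ and $\|b\|_s$ are known. The uncertainty is nonparametric, appears before the input, and multiplies the input, so \cite[Thm.~2]{CohenBelta} does not apply. We compute
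\[
\psi_1=x_2+a,\qquad\psi_2=bu+a+a'\,(x_2-x_1+a).
\]
The set $\mathcal X=[-2,2]\times[-1,1]$ is invariant under all inputs. On $\D=(-3,3)\times(-2,2)$, Assumption~\ref{as:model} holds after scaling, with $d=1$ and $\theta=(a,a',aa',b)$. Moreover $\psi_2(x,1)\geq\frac16$ on $\D$, so Assumption~\ref{as:backup} holds with $k_b\equiv1$ for every delay.

The filter therefore renders $\Sa$ forward invariant. With summable $\delta_k$, it achieves $R(T)=O(\log T)$ for $s=1$ and bounded $R$ for every $s>1$.

\subsection{Two Actuators}\label{sec:two}
Let $\dot x=-x+u_1+\theta u_2-1$ with a constant $\theta\in[-1,1]$. Take $h=x$, $\alpha_1(y)=y$, $\U=[-2,2]^2$, $x(0)=0$, and $u_d\equiv0$. Then $\psi_1=u_1+\theta u_2-1$.

A QP that is robust to all parameters consistent with the data initially imposes $u_1-|u_2|\geq1$ and returns $u=(1,0)$. This input reveals nothing about $\theta$, so the QP never changes. For $\theta=1$ it incurs $R(T)=(1-1/\sqrt2)\,T$.

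Our assumptions hold with $\mathcal X=[-5,5]$, $k_b\equiv(2,0)$, and $\sigma=1$. By Corollary~\ref{cor:param}, the filter of Def.~\ref{def:filter} with summable $\delta_k$ has bounded $R$.

\section{Conclusions}
We extended the HO-RaCBF safety guarantee to unmatched, nonparametric, and actuation uncertainty with delayed measurements, given known H\"older and regressor bounds and a strictly feasible backup controller. For positive delay, the least worst-case excess intervention in this class has order $\sum_{k\leq T}k^{-s/d}$, and it is attained without excitation. Our filter attains this order using exact state samples and shrinking sampling intervals. With a fixed interval $\delta$, it needs only a finite stack and eventually has excess $O(\delta)$. The constants grow at least exponentially in the jet dimension $P$ and have not been optimized. Measurement noise and efficient implementation with several inputs remain to be studied.

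\begin{thebibliography}{99}
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, 2017.
\bibitem{Xiao} W. Xiao and C. Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{Tan} X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, ``High-order barrier functions: Robustness, safety, and performance-critical control,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{TaylorAmes} A. J. Taylor and A. D. Ames, ``Adaptive safety with control barrier functions,'' in \emph{Proc. Amer. Control Conf.}, 2020.
\bibitem{CohenBelta} M. H. Cohen and C. Belta, ``High order robust adaptive control barrier functions and exponentially stabilizing adaptive control Lyapunov functions,'' arXiv:2203.01999.
\bibitem{Lopez} B. T. Lopez and J.-J. E. Slotine, ``Unmatched control barrier functions: Certainty equivalence adaptive safety,'' arXiv:2207.13873.
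\bibitem{Lyu} Z. Lyu, M. Krstic, K. Lu, Y. Hong, and L. Xie, ``Adaptive override control under high-relative-degree nonovershooting constraints,'' arXiv:2509.18988.
\bibitem{Duality} M. H. Cohen, C. Belta, and R. Tron, ``Robust control barrier functions for nonlinear control systems with uncertainty: A duality-based approach,'' arXiv:2208.05955.
\bibitem{Das} E. Da\c{s}, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, ``Robust adaptive backup control barrier functions,'' arXiv:2607.20842.
\bibitem{Gutierrez} R. Gutierrez and J. B. Hoagg, ``Adaptive control barrier functions with vanishing conservativeness under persistency of excitation,'' arXiv:2411.12899.
\bibitem{Castaneda} F. Casta\~neda, J. J. Choi, W. Jung, B. Zhang, C. J. Tomlin, and K. Sreenath, ``Probabilistic safe online learning with control barrier functions,'' arXiv:2208.10733.
\bibitem{Pan} L. Pan, M. Catellani, A. Cao, L. Sabattini, and N. Ayanian, ``Neural barriers: An online certifiable learning-enhanced adaptive high order safety critical control,'' arXiv:2610.05542.
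\bibitem{TaylorData} A. J. Taylor, V. D. Dorobantu, S. Dean, B. Recht, Y. Yue, and A. D. Ames, ``Towards robust data-driven control synthesis for nonlinear systems with actuation uncertainty,'' arXiv:2011.10730.
\bibitem{Inclusion} ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358.
\bibitem{Milanese} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, 2004.
\bibitem{Molnar} T. G. Molnar, A. K. Kiss, A. D. Ames, and G. Orosz, ``Safety-critical control with input delay in dynamic environment,'' \emph{IEEE Trans. Control Syst. Technol.}, 2023.
\bibitem{Breeden} J. Breeden, K. Garg, and D. Panagou, ``Control barrier functions in sampled-data systems,'' \emph{IEEE Control Syst. Lett.}, 2022.
\bibitem{Pacchiano} A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, ``Stochastic bandits with linear constraints,'' arXiv:2006.10185.
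\bibitem{Hutchinson} S. Hutchinson, B. Turan, and M. Alizadeh, ``Directional optimism for safe linear bandits,'' arXiv:2308.15006.
\bibitem{Russo} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.
\bibitem{Wenzel} T. Wenzel, G. Santin, and B. Haasdonk, ``Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy,'' \emph{Constr. Approx.}, 2023.
\bibitem{Critical} ``Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness,'' arXiv:2612.50813.
\bibitem{Fefferman} C. Fefferman, ``A sharp form of Whitney's extension theorem,'' \emph{Ann. of Math.}, 2005.
\end{thebibliography}

\end{document}
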